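# On Determining a Vector Ordering by Finitely Many Information Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many information functions are needed to recover a cone ordering, up to a factor $D\ge2$, on an order interval $[e,Ke]$. For a fixed Lorentz cone and fixed $D$, the answer is of exact order $\log K$. For the Loewner ordering of $s\times s$ matrices, with $s\ge3$ and $R=K/D\ge4$, it lies between $35^{-s}R^{(s-2)/4}/\log_2R$ and $72^sR^{s/4}$, whereas linear functions require the order $R^{(s-1)/2}$. The lower bound holds for arbitrary isotone Borel functions. Thus, as $s$ and $R$ grow, information functions halve the exponent of linear scalarization, and no isotone Borel criteria do better. For $s=3,4,5$, we lower the upper exponent to $3(s-2)/8+\varepsilon$. The exact exponent for fixed $s\ge3$ remains open.

**Key Words.** Information functions, polarity, Loewner ordering, scalarization, point-hyperplane incidences.

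## 1. Introduction and Summary

An information function on a closed convex cone $\mathcal P$ is nonnegative, positively homogeneous, concave, and positive on the relative interior of $\mathcal P$. Every such function is isotone for the ordering $\preceq$ induced by $\mathcal P$. For this reason, Pukelsheim (Ref. 1) proposed studying a vector ordering through a suitable family of information functions. The present paper shows how small such a family can be.

Let $\mathcal P$ be pointed, with interior point $e$, and put $[e,Ke]=\{x\mid e\preceq x\preceq Ke\}$. Call a family $\mathcal F$ of real functions *$(K,D)$-determining* if, for all $x,y\in[e,Ke]$,
$$f(x)\le f(y)\ \text{ for all } f\in\mathcal F\qquad\text{implies}\qquad x\preceq Dy .$$
In experimental design, $x$ and $y$ are information matrices. The condition then says that a design which wins under every criterion in $\mathcal F$ wins for every linear function of the parameters, once its sample size is multiplied by $D$.

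Let $N_{\rm lin}$, $N_{\rm inf}$, $N_{\rm iso}$ be the least sizes of determining families consisting of linear information functions, closed information functions, and isotone Borel functions, respectively. Clearly,
$$N_{\rm iso}\le N_{\rm inf}\le N_{\rm lin}.$$
Throughout, we assume $D\ge2$ and $R=K/D\ge4$.

Section 2 uses the polarity of Ref. 1 to reduce upper bounds to a covering problem, and treats linear functions. Section 3 shows that $N_{\rm inf}$ has exact order $\log K$ for a fixed Lorentz cone and fixed $D$; this includes $2\times2$ matrices. Sections 4 and 5 contain the main result: for the Loewner ordering of $s\times s$ matrices, with $e=I$ and $s\ge3$,
$$\frac{R^{(s-2)/4}}{35^{s}\log_2R}\ \le\ N_{\rm iso}\ \le\ N_{\rm inf}\ \le\ 72^{s}R^{s/4}.\tag{1}$$
The upper bound comes from an explicit family of eigenvalue criteria. The lower bound shows that little is gained by giving up concavity or homogeneity. Section 6 improves the upper bound for $s\le5$. The resulting exponents of $R$ are as follows.

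| $s$ | Linear functions | Information functions |
|---|---|---|
| $2$ | $1/2$ | logarithmic growth ($D$ fixed) |
| $3$ | $1$ | between $1/4$ and $3/8$ |
| $4$ | $3/2$ | between $1/2$ and $3/4$ |
| $5$ | $2$ | between $3/4$ and $9/8$ |
| $\ge6$ | $(s-1)/2$ | between $(s-2)/4$ and $s/4$ |

The linear exponent is that of classical polyhedral approximation (Ref. 2). A theorem of Colbois and Verovic (Ref. 3) implies that one finite family of information functions can be determining for all $K$ only if $\mathcal P$ is polyhedral. Harman (Ref. 4) showed that $s$ criteria control all orthogonally invariant information functions, but such criteria see only eigenvalues and cannot recover the Loewner ordering. We know of no earlier polynomial lower bound for nonlinear criteria, and of no earlier improvement on the linear exponent. Borrowed techniques are credited where they are used.

As to notation, $\mathcal P^d$ is the dual cone, and closed means upper semicontinuous. The polar of $j$ is
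$$j^\infty(u)=\inf\{\langle x,u\rangle\mid j(x)\ge1\},$$
so that $j(x)j^\infty(u)\le\langle x,u\rangle$ on $\mathcal P\times\mathcal P^d$. The cone of nonnegative definite $s\times s$ matrices is $\mathrm{NND}(s)$, with the trace inner product and $e=I$. A prime denotes transposition, and $|\cdot|$ denotes Euclidean length or Lebesgue measure. By the usual volume argument, the unit sphere of $\mathbb R^s$, $s\ge2$, has an $\eta$-net with at most $2s(1+2/\eta)^{s-1}\le(12/\eta)^{s-1}$ points, for $0<\eta\le1$.

## 2. Determining Families and Polars

For a nonempty set $B\subset\mathcal P^d$, define
$$j_B(x)=\inf\{\langle x,u\rangle\mid u\in B\},\qquad x\in\mathcal P.\tag{2}$$
Suppose that $j_B$ is positive at some point. Every interior point dominates a positive multiple of that point, so $j_B$ is a closed information function. By definition, $j_B^\infty\ge1$ on $B$.

**Lemma 2.1.** Let $\mathcal F$ be a family of information functions. Suppose that, for every $x\in[e,Ke]$ and every $u$ on an extreme ray of $\mathcal P^d$ with $\langle x,u\rangle>D\langle e,u\rangle$, some $j\in\mathcal F$ satisfies
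$$j(x)j^\infty(u)\ge\tfrac12\langle x,u\rangle .$$
Then $\mathcal F$ is $(K,D)$-determining.

*Proof.* If $x\not\preceq Dy$, some extreme $u$ has $\langle x,u\rangle>D\langle y,u\rangle\ge D\langle e,u\rangle$. For the corresponding $j$,
$$j(x)j^\infty(u)\ge\tfrac12\langle x,u\rangle>\langle y,u\rangle\ge j(y)j^\infty(u).$$
Hence $j(x)>j(y)$. □

On $\mathrm{NND}(s)$, say that $j$ *covers* a pair of vectors $(v,c)$ if
$$j(vv')\,j^\infty(cc')\ge\tfrac12(v'c)^2 .$$
This property is unaffected by rescaling $v$ or $c$.

**Lemma 2.2.** A family of information functions on $\mathrm{NND}(s)$ is $(K,D)$-determining if every pair of unit vectors with $v'c\ge R^{-1/2}$ is covered by one of its members.

*Proof.* Let $X\in[I,KI]$, and let $c$ be a unit vector with $c'Xc>D$. Put $v=Xc/(c'Xc)^{1/2}$. The Cauchy-Schwarz inequality gives $vv'\preceq X$, so $|v|^2\le K$. Also, $(v'c)^2=c'Xc>D$. Hence some $j$ covers $(v,c)$. Since $j(X)\ge j(vv')$, Lemma 2.1 applies. □

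For comparison, we record what linear functions achieve.

**Theorem 2.1.** On $\mathrm{NND}(s)$, $s\ge2$,
$$(R/4)^{(s-1)/2}\le N_{\rm lin}\le60^{s-1}R^{(s-1)/2}.$$

*Proof.* Write the members of a linear determining family as $\operatorname{tr}UX$, with $U\succeq0$ and $\operatorname{tr}U=1$. For a unit vector $c$, take $X=2DI$ and $Y=cc'+K(I-cc')$. Since $X\not\preceq DY$, some member satisfies
$$2D>\operatorname{tr}UY\ge K(1-c'Uc).$$
Fix a leading eigenvector of each $U$, and let $\psi$ be its angle with $c$. The other eigenvalues are at most $1/2$, so $c'Uc\le1-\frac12\sin^2\psi$. Therefore, $\sin^2\psi<4/R$.

For uniformly random $c$, the variable $\sin^2\psi$ has the beta distribution with parameters $(s-1)/2$ and $1/2$. Its distribution function at $z$ is at most $z^{(s-1)/2}$. This gives the lower bound.

For the upper bound, use the functions $w'Xw$, with $w$ in an $\eta$-net and $\eta=R^{-1/2}/7$. If $c'Xc>Dc'Yc\ge D$ and $|w-c|\le\eta$, then
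$$(w'Xw)^{1/2}-(w'Yw)^{1/2}\ge(1-2^{-1/2})D^{1/2}-2\eta K^{1/2}>0.\qquad\square$$

## 3. Lorentz Cones

Let $n\ge3$, $\mathcal P=\{(x_0,\bar x)\in\mathbb R^n\mid|\bar x|\le x_0\}$, and $e=(1,0)$. For $a,b$ in the unit sphere $S$ of $\mathbb R^{n-1}$, put
$$z_a=\tfrac12(1,a),\qquad u_b=(1,-b).$$
These vectors span the extreme rays of $\mathcal P=\mathcal P^d$, and $\langle z_a,u_b\rangle=|a-b|^2/4$.

The upper bound treats one distance scale at a time, in the spirit of the embedding of trees into $\ell_\infty$ of logarithmic dimension (Ref. 5).

**Lemma 3.1.** $N_{\rm inf}\le C_n\log K$, where $C_n$ depends only on $n$.

*Proof.* For each integral power $\tau$ of $2$ with $K^{-1/2}<\tau\le2$, tile $\mathbb R^{n-1}$ by cubes of side $h=\tau/(8\sqrt n)$. Color the cubes by their integer indices modulo $M=\lceil40\sqrt n\rceil$. For any two nonempty color classes $A,B\subset S$ at positive distance, take the function (2) belonging to $\{u_b\mid b\in B\}$. This gives at most $C_n\log K$ functions.

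Let $x\in[e,Ke]$ and $b\in S$. Subtract from $x$ the largest multiple of $z_b$ which leaves it in $\mathcal P$. The result is a boundary point $\beta z_a\preceq x$, with
$$\beta\le K,\qquad\beta|a-b|^2/4=\langle x,u_b\rangle\ge1 .$$
Hence one of our scales satisfies $\tau\le|a-b|<2\tau$.

Let $A,B$ be the color classes of $a,b$ at this scale. Every vector of $A-B$ lies within $\tau/4$ of $a-b+Mh\,\mathbb Z^{n-1}$, and $Mh\ge5\tau$. Therefore, $\operatorname{dist}(A,B)\ge\frac34|a-b|$. The corresponding function satisfies
$$j(x)j^\infty(u_b)\ge\beta j(z_a)\ge\tfrac9{16}\langle x,u_b\rangle,$$
and Lemma 2.1 applies. □

**Lemma 3.2.** $N_{\rm inf}\ge\dfrac{\log K}{8\log(4000D)}-1$.

*Proof.* Put $H=\sqrt K$ and $x_a=e+(H-1)z_a\in[e,He]$. Let $\Lambda(a,b)\ge1$ be the least $\lambda$ with $x_a\preceq\lambda x_b$. Since $\Lambda x_b-x_a$ lies on the boundary of $\mathcal P$,
$$\Lambda+\Lambda^{-1}=2+\frac{(H-1)^2}{4H}|a-b|^2 .$$
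Consequently, if $H|a-b|^2\ge1$, then
$$H|a-b|^2/32\le\Lambda(a,b)\le3H|a-b|^2.\tag{3}$$

Put $\varepsilon=1/(4000D)$ and $\Lambda_i=H\varepsilon^{2i}$. Let $k$ be the largest integer with $\Lambda_k\ge256D$. Then
$$k\ge\frac{\log K}{4\log(4000D)}-\frac32 .$$
It suffices to prove $N_{\rm inf}\ge k/2$, and we may assume $k\ge1$.

Identify a word $a\in\{0,1\}^k$ with the point at angle $\sum_ia_i\varepsilon^i$ on a great circle of $S$. A pair $(a,b)$ has *level* $i$ if the words first differ in position $i$. In that case $\varepsilon^i/2\le|a-b|\le2\varepsilon^i$, and (3) gives
$$\Lambda_i/128\le\Lambda(a,b)\le12\Lambda_i .$$
So every information function satisfies
$$j(x_a)/j(x_b)\le12\Lambda_i\quad\text{whenever $a,b$ agree before position $i$}.\tag{4}$$

Put $\mu_i=\Lambda_i/(256D)\in[1,H]$. Call a pair of level $i$ *tight* for $j$ if $j(x_a)>\mu_ij(x_b)$. Both $x_a$ and $\mu_ix_b$ lie in $[e,Ke]$, and $x_a\not\preceq D\mu_ix_b$. Hence every pair of distinct words is tight for some member of a determining family.

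Fix $j$. Let $I_1(a)$ be the least level of a tight pair with first entry $a$, and $I_2(b)$ the least level of a tight pair with second entry $b$; either may be infinite. We claim that a tight pair $(a,b)$ of level $i$ has $I_1(a)=i$ or $I_2(b)=i$.

Otherwise, there are tight pairs $(a,\tilde b)$ and $(\tilde a,b)$ of levels $i_1,i_2<i$. With $l=\min(i_1,i_2)$,
$$\frac{j(x_{\tilde a})}{j(x_{\tilde b})}
=\frac{j(x_{\tilde a})}{j(x_b)}\,\frac{j(x_b)}{j(x_a)}\,\frac{j(x_a)}{j(x_{\tilde b})}
\ge\frac{\Lambda_{i_1}\Lambda_{i_2}}{12(256D)^2\Lambda_i}
\ge\frac{\varepsilon^{-2}\Lambda_l}{12(256D)^2}>12\Lambda_l .$$
This contradicts (4), since $\tilde a,\tilde b$ agree before position $l$.

A uniformly random pair of level $i$ has uniformly distributed entries. By the claim, it is tight for $j$ with probability at most $\Pr(I_1=i)+\Pr(I_2=i)$. Summed over the $k$ levels, these bounds total at most $2$. Hence at least $k/2$ functions are required. □

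The two lemmas combine as follows.

**Theorem 3.1.** For the Lorentz cone in $\mathbb R^n$, with $n\ge3$ and $D\ge2$ fixed, $N_{\rm inf}$ is of exact order $\log K$ as $K\to\infty$.

The cone $\mathrm{NND}(2)$ is isomorphic to the case $n=3$. There, information functions reduce the count from order $\sqrt K$ to order $\log K$.

## 4. Eigenvalue Information Functions

Let $J$ be a nonsingular symmetric $s\times s$ matrix with exactly one positive eigenvalue. On $\mathrm{NND}(s)$, define
$$j_J(X)=\inf\{c'Xc\mid c'J^{-1}c\ge1\}.$$
The eigenvalue formula below is a known variational principle for symmetric pencils; see Ref. 6.

**Lemma 4.1.** The function $j_J$ is a closed information function. For positive definite $X$, its value is the positive eigenvalue of $JX$. Moreover,
$$j_J^\infty=j_{J^{-1}},\qquad j_J(vv')\ge v'Jv .$$

*Proof.* Let $X$ be positive definite, and let $\lambda$ be the positive eigenvalue of $X^{1/2}JX^{1/2}$. The largest eigenvalue of the inverse matrix is $1/\lambda$. Thus $c'J^{-1}c\le c'Xc/\lambda$, with equality for some $c\ne0$. This gives $j_J(X)=\lambda>0$, so $j_J$ is a closed information function of the form (2).

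We also have
$$j_J(X)=\max\{v'Jv\mid vv'\preceq X\}.\tag{5}$$
Taking $X=vv'+\epsilon I$ and the infimum over $\epsilon>0$ yields $j_J(vv')\ge v'Jv$. The infimum defining the polar may be restricted to positive definite $X$. Hence (5) gives
$$j_J^\infty(U)=\inf\{v'Uv\mid v'Jv\ge1\}=j_{J^{-1}}(U).\qquad\square$$

We use the matrices $J=ww'-rI$, with $|w|=1$ and $0<r<1$. The saving over linear functions arises because the direction $w$ needs only the square root of the precision needed for the scalar $r$.

**Lemma 4.2.** For $s\ge2$ and $0<\tau\le1$, at most $72^s\tau^{-s/2}$ functions $j_J$ suffice to cover all pairs of unit vectors with $v'c\ge\tau$.

*Proof.* Let $w$ range over an $\eta$-net with $\eta=\sqrt\tau/6$. Let $r$ range over the points of $\frac12+\frac\tau8\mathbb Z$ with $|r-\frac12|<\sqrt\tau/2$. The number of choices is at most
$$(72/\sqrt\tau)^{s-1}\cdot9/\sqrt\tau\le72^s\tau^{-s/2}.$$

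Let $t=v'c\ge\tau$. Choose $w$ within $\eta$ of $w_0=(v+c)/|v+c|$, and put $\alpha=v'w$, $\beta=c'w$. Since $w_0'w\ge1-\eta^2/2$,
$$\alpha^2+\beta^2\ge\tfrac12(\alpha+\beta)^2=(1+t)(w_0'w)^2\ge1+t-\tau/18 .$$
Since $(v'w_0)^2=(1+t)/2$, we also have $|\alpha^2-\frac t2-\frac12|\le\sqrt\tau/3$. Hence one of our values $r$ lies within $\tau/16$ of $\alpha^2-t/2$. For this value,
$$\alpha^2-r\ge\tfrac38t,\qquad\beta^2-1+r\ge\tfrac t2-\tfrac\tau{18}-\tfrac\tau{16}\ge\tfrac38t .$$
Now $J^{-1}=[ww'-(1-r)I]/[r(1-r)]$. By Lemma 4.1,
$$j_J(vv')\,j_J^\infty(cc')\ge\frac{(\alpha^2-r)(\beta^2-1+r)}{r(1-r)}\ge\tfrac9{16}t^2.\qquad\square$$

Taking $\tau=R^{-1/2}$ and applying Lemma 2.2 gives the upper bound in (1).

**Theorem 4.1.** On $\mathrm{NND}(s)$, $s\ge2$, one has $N_{\rm inf}\le72^sR^{s/4}$.

## 5. A Lower Bound for Isotone Functions

Let $m=s-2\ge1$. For $p,q\in\mathbb R^m$ and $a,b\in\mathbb R$, put
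$$v=(p,a,1),\qquad c=(q,1,b),\qquad t=v'c=a+b+p'q.\tag{6}$$
The equation $t=0$ is an incidence between a point and a hyperplane. Let $\omega$ be the volume of the unit ball of $\mathbb R^m$.

The first lemma says that a product set which avoids incidences has few near-incidences. It rests on the classical $L^2$ smoothing of the Radon transform. The same phenomenon underlies Lafforgue's estimate for spherical averages (Ref. 7) and the high-low method in incidence geometry (see Ref. 8).

**Lemma 5.1.** Let $A,B\subset\mathbb R^{m+1}$ be bounded Borel sets such that $|t|$ is bounded away from $0$ on $A\times B$. Then, for $\delta>0$,
$$|(A\times B)\cap\{\delta\le t\le2\delta\}|\le m2^m\omega\,\delta^{m/2+1}(|A|+|B|).$$

*Proof.* Let $\nu$ be the image under $t$ of Lebesgue measure on $A\times B$. Put
$$F(p,\xi)=\int1_A(p,a)e^{-i\xi a}\,da,\qquad G(q,\xi)=\int1_B(q,b)e^{-i\xi b}\,db .$$
By Plancherel's theorem in $\mathbb R^m$,
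$$|\hat\nu(\xi)|=\Big|\iint e^{-i\xi p'q}F(p,\xi)G(q,\xi)\,dp\,dq\Big|
\le\Big(\frac{2\pi}{|\xi|}\Big)^{m/2}\|F(\cdot,\xi)\|_2\,\|G(\cdot,\xi)\|_2 .$$
The Cauchy-Schwarz inequality and Plancherel's theorem in $\xi$ now give
$$\int|\xi|^{m/2}|\hat\nu(\xi)|\,d\xi\le(2\pi)^{m/2+1}(|A||B|)^{1/2}.\tag{7}$$

Let $k=\lceil m/2\rceil-1$. Since $\hat\nu$ is bounded, (7) shows that $\nu$ has a density $\varphi$ of class $C^k$. This density vanishes near $0$, so
$$\int\xi^l\hat\nu(\xi)\,d\xi=0,\qquad0\le l\le k .$$
For real $z$,
$$\Big|e^{iz}-\sum_{l\le k}\frac{(iz)^l}{l!}\Big|
\le\min\Big\{\frac{2|z|^k}{k!},\frac{|z|^{k+1}}{(k+1)!}\Big\}\le\frac{2|z|^{m/2}}{k!}.$$
Subtracting this Taylor polynomial in the inversion formula and using (7), we obtain
$$\varphi(t)\le\frac{2(2\pi|t|)^{m/2}}{k!}(|A||B|)^{1/2}.$$
Finally, $\pi^{m/2}=\omega\,\Gamma(m/2+1)\le\omega(k+1)!\le m\omega\,k!$. Integration over $[\delta,2\delta]$ proves the assertion. □

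The pairs separated by one scalar criterion do not form a product set. They can, however, be split into product sets by repeated bisection, as in the Rademacher-Menshov inequality. Put
$$\Omega=\{(p,a)\mid|p|\le1,\ |a|\le3\},\qquad|\Omega|=6\omega .$$

**Lemma 5.2.** Let $g,h$ be real Borel functions on $\Omega$. Suppose that $|t|$ is bounded away from $0$ on
$$E=\{(p,a;q,b)\in\Omega\times\Omega\mid g(p,a)>h(q,b)\}.$$
Then, for $0<\delta\le1/2$,
$$|E\cap\{\delta\le t\le2\delta\}|\le90\,m^22^m\omega^2\delta^{m/2+1}\log_2(1/\delta).$$

*Proof.* Let $W(\sigma)$ be the supremum of $|E\cap(A\times B)\cap\{\delta\le t\le2\delta\}|$ over Borel sets $A,B\subset\Omega$ with $|A|+|B|\le\sigma$. Trivially, $W(\sigma)\le\sigma^2/4$.

Given $A,B$, choose a median $z$ such that
$$|A\cap\{g>z\}|+|B\cap\{h>z\}|\le\sigma/2,\qquad|A\cap\{g<z\}|+|B\cap\{h<z\}|\le\sigma/2 .$$
The products $\{g>z\}\times\{h\le z\}$ and $\{g=z\}\times\{h<z\}$ lie in $E$. So Lemma 5.1 applies to their intersections with $A\times B$. The rest of $E$ lies in $\{g>z\}\times\{h>z\}$ or in $\{g<z\}\times\{h<z\}$. With $\kappa=m2^m\omega\delta^{m/2+1}$, this gives
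$$W(\sigma)\le2\kappa\sigma+2W(\sigma/2).$$
After $l$ steps,
$$W(12\omega)\le24\,l\kappa\omega+36\,\omega^22^{-l}.$$
Take $l=\lceil(m/2+1)\log_2(1/\delta)\rceil\le3m\log_2(1/\delta)$. □

**Theorem 5.1.** On $\mathrm{NND}(s)$, $s\ge3$,
$$N_{\rm iso}\ge\frac{R^{(s-2)/4}}{35^s\log_2R}.$$

*Proof.* Put $\delta=33R^{-1/2}$. If $\delta>1/2$, the asserted bound is less than $1$, while the empty family is not determining. So assume $\delta\le1/2$.

For $(p,a),(q,b)\in\Omega$, the vectors (6) satisfy $|v|^2,|c|^2\le11$. Define
$$X_v=I+\frac K{22}vv',\qquad Y_c=\Big(\frac1KI+\frac1{48}cc'\Big)^{-1}.$$
Since $K\ge8$, both matrices lie in $[I,KI]$, and $X_v\preceq\frac34KI$. Furthermore,
$$c'X_vc=|c|^2+Kt^2/22,\qquad c'Y_cc\le48 .$$
If $t^2\le1/K$, the largest eigenvalue of $X_v^{1/2}Y_c^{-1}X_v^{1/2}$ is at most $\frac34+\frac{12}{48}=1$. If $t\ge\delta$, then $c'X_vc>49D$. Thus,
$$X_v\preceq Y_c\ \text{ if }|t|\le K^{-1/2},\qquad X_v\not\preceq DY_c\ \text{ if }t\ge\delta.\tag{8}$$

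Let $\mathcal F$ be a determining family of isotone Borel functions. By the first part of (8), Lemma 5.2 applies to each set $E_f=\{f(X_v)>f(Y_c)\}$. By the second part, these sets cover $(\Omega\times\Omega)\cap\{\delta\le t\le2\delta\}$.

The latter set has measure at least $2\omega^2\delta$. Indeed, any choice of $|p|,|q|,|a|\le1$ and $t\in[\delta,2\delta]$ determines a value $b\in[-3,3]$. Using $\log_2(1/\delta)\le\frac12\log_2R$, we find that $\mathcal F$ has at least
$$\frac{2\,\delta^{-m/2}}{45\,m^22^m\log_2R}$$
members. Since $m^22^m33^{m/2}\le35^m$, the theorem follows. □

Theorems 2.1, 4.1, and 5.1 show that, for $s\ge3$ and with absolute implied constants,
$$\log N_{\rm lin}=\tfrac s2\log R+O(s+\log R),\qquad\log N_{\rm inf}=\tfrac s4\log R+O(s+\log R).$$
The second formula also holds for $N_{\rm iso}$. In particular, both $\log N_{\rm inf}/\log N_{\rm lin}$ and $\log N_{\rm iso}/\log N_{\rm lin}$ tend to $1/2$ as $s$ and $R$ tend to infinity.

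**Corollary 5.1.** Let $\mathcal P$ be a symmetric cone with Jordan identity $e$, and fix $D\ge2$. If every irreducible factor has rank at most $2$, then $N_{\rm inf}=O(\log K)$. Otherwise, $N_{\rm iso}\ge K^{1/4-o(1)}$.

*Proof.* We use the classification of symmetric cones (Ref. 9). Factors of rank at most $2$ are half-lines or Lorentz cones. Determining families for the factors, composed with the projections, form one for the product.

A factor of rank $s\ge3$ is a cone of Hermitian matrices, and has $\mathrm{NND}(s)$ as a linear section through its identity. Restrict a determining family to this section, holding the other factors at their identities, and apply Theorem 5.1. □

## 6. Matrices of Small Order

For $s\le5$, the exponent $s/4$ is not optimal. The improvement uses Pohoata's trace-zero construction for points and lines (Ref. 10). The next lemma is that construction with a vector in place of a scalar, and we claim no novelty for it.

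We keep the notation (6). In this section, constants may depend on $m$ and on a fixed integer $d\ge2$.

**Lemma 6.1.** For small $\rho>0$, there are at least a constant times $\rho^{-(m/2+1-1/d)}$ quadruples $(p_i,a_i;q_i,b_i)$ in a fixed bounded set, such that
$$t(p_i,a_i;q_i,b_i)=0,\qquad|t(p_i,a_i;q_k,b_k)|\ge\rho\quad(i\ne k).$$

*Proof.* Let $\mathcal O\subset\mathbb R$ be the ring of integers of a totally real field of degree $d$. Consider pairs $(z,w)\in\mathcal O^m\times\mathcal O$ such that all conjugates of the coordinates of $z$ have modulus at most $M$, while $w$ has trace $0$ and conjugates of modulus at most $M^2$. Counting lattice points gives the order $M^{dm+2(d-1)}$ such pairs. Put
$$p=z/M,\qquad q=-2z/M,\qquad a=(z'z+w)/M^2,\qquad b=(z'z-w)/M^2 .$$
For two pairs $(z,w)$ and $(\tilde z,\tilde w)$, this gives
$$M^2t=(z-\tilde z)'(z-\tilde z)+w-\tilde w .$$
This algebraic integer has positive trace if $z\ne\tilde z$, so it vanishes only if the pairs coincide. Otherwise, its norm has modulus at least $1$. Its conjugates have modulus at most $(4m+2)M^2$, whence $|t|\ge(4m+2)^{1-d}M^{-2d}$. Choose $M$ so that this bound equals $\rho$. □

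We now replace each quadruple by a pattern of stripes with spacing $\rho^2$, and translate the result.

**Lemma 6.2.** There are $\kappa,\delta_0>0$ with the following property. For $0<\delta\le\delta_0$, a family of
$$O\big(\delta^{-3m/4-1/(2d)}\log(1/\delta)\big)$$
closed information functions covers all pairs (6) with $|p|,|q|,|a|\le1$ and $\delta\le t\le(1+\kappa/4)\delta$.

*Proof.* Apply Lemma 6.1 with $\rho=\sqrt\delta$. Define
$$\alpha_i=a-a_i+(p-p_i)'q_i,\qquad\beta_i=b-b_i+p_i'(q-q_i),$$
so that
$$t=\alpha_i+\beta_i+(p-p_i)'(q-q_i).\tag{9}$$
Let $A_i$ consist of the $(p,a)$ with $|p-p_i|,|\alpha_i|\le\kappa\rho$ for which $\alpha_i$ is within $\kappa\delta$ of an odd multiple of $\delta$. Let $B_i$ consist of the $(q,b)$ with $|q-q_i|,|\beta_i|\le\kappa\rho$ for which $\beta_i$ is within $\kappa\delta$ of an even multiple of $\delta$.

By (9), $|t|\ge(1-3\kappa)\delta$ on $A_i\times B_i$. On $A_i\times B_k$ with $i\ne k$, we have $|t|\ge(1-O(\kappa))\rho$. Fix $\kappa$ so small that these bounds are at least $0.9\delta$ and $0.9\rho$, respectively. With $A=\bigcup A_i$ and $B=\bigcup B_i$, it follows that
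$$|t|\ge0.9\,\delta\quad\text{on }A\times B.\tag{10}$$

Let $\Gamma_i$ consist of the triples $(p,q,a)$ with $|p-p_i|,|q-q_i|,|\alpha_i|\le\kappa\rho/2$ for which $\alpha_i$ is within $\kappa\delta/4$ of an odd multiple of $\delta$. Take a triple within distance $\kappa_1\delta$ of $\Gamma_i$, where $\kappa_1$ is a sufficiently small constant, and any $b$ with $\delta\le t\le(1+\kappa/4)\delta$. Then $\alpha_i$ is within $\kappa\delta/2$ of an odd multiple of $\delta$. By (9), $\beta_i$ is within $(\kappa/2+\kappa/4+\kappa^2)\delta\le\kappa\delta$ of an even multiple, and $|\beta_i|\le\kappa\rho/2+3\delta$. For small $\delta_0$, therefore,
$$(p,a;q,b)\in A_i\times B_i.\tag{11}$$

The sets $\Gamma_i$ are disjoint, because (11) would otherwise give $t=\delta<0.9\rho$ somewhere on $A_i\times B_k$ with $i\ne k$. Each has volume of order $\rho^{2m+1}$. Their union $\Gamma$ thus has volume at least a constant times
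$$\rho^{3m/2+1/d}=\delta^{3m/4+1/(2d)}.$$

For $\xi,\eta\in\mathbb R^m$ and $\zeta\in\mathbb R$, the bijections
$$(p,a)\mapsto(p+\xi,\ a-\eta'p+\zeta),\qquad(q,b)\mapsto(q+\eta,\ b-\xi'q-\xi'\eta-\zeta)$$
together preserve $t$. Draw $(\xi,\eta,\zeta)$ uniformly from a sufficiently large fixed cube. For a fixed triple with $|p|,|q|,|a|\le1$, the map from $(\xi,\eta,\zeta)$ to the image triple preserves volume. Hence the image lies in $\Gamma$ with probability at least a constant times $|\Gamma|$.

The maps on triples are uniformly Lipschitz. Take a net of the triples whose mesh is a small multiple of $\delta$; it has $O(\delta^{-2m-1})$ points. By the union bound, some choice of $O(|\Gamma|^{-1}\log(1/\delta))$ maps sends every net point into $\Gamma$ at least once. By (11), the preimages $A^*\times B^*$ of $A\times B$ under these maps contain all pairs in the statement.

For each preimage, take the function (2) belonging to $\{cc'\mid(q,b)\in B^*\}$. By (10), on $A^*\times B^*$ it satisfies
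$$j(vv')\,j^\infty(cc')\ge0.81\,\delta^2 .$$
This is at least $t^2/2$ when $\delta\le t\le(1+\kappa/4)\delta$. □

**Theorem 6.1.** On $\mathrm{NND}(s)$, for $s\ge3$ and $\varepsilon>0$,
$$N_{\rm inf}\le C(s,\varepsilon)\,R^{3(s-2)/8+\varepsilon}.$$

*Proof.* We verify the hypothesis of Lemma 2.2. Put $\tau_0=\min\{\delta_0/2,1/16\}$. By Lemma 4.2, boundedly many functions cover the unit pairs with $v'c\ge\tau_0$.

For each remaining pair, some member of a fixed finite set of orthogonal matrices moves $v$ to within $1/4$ of the last coordinate vector and $c$ to within $1/4$ of the preceding one. After rescaling, the pair has the form (6), with $|p|,|q|,|a|\le1$ and $R^{-1/2}\le t\le\delta_0$. Notice that, if $j$ covers $(Qv,Qc)$ for an orthogonal $Q$, then $X\mapsto j(QXQ')$ covers $(v,c)$.

Now apply Lemma 6.2 to the values $\delta=R^{-1/2}(1+\kappa/4)^l\le\delta_0$, $l=0,1,\dots$. The total number of functions is $O(R^{3m/8+1/(4d)}\log R)$. Choosing $d>1/(4\varepsilon)$ completes the proof. □

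The exponents in Theorems 4.1 and 6.1 agree at $s=6$. We do not know whether $s/4$ is the exact exponent for $s\ge6$.
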